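\documentclass[aps,groupedaddress,floatfix]{revtex4}
\usepackage{amssymb}
\usepackage{amsmath}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Var}{Var}
\begin{document}

\title{The GOE Tracy-Widom distribution as a sharp bound
for continuum directed polymers with coupled end points}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The one-dimensional directed polymer in a white noise potential is considered with an
arbitrary joint weight on its two end points, subject to the condition that every
end-to-end displacement has unit weight. It is proved that at every length the polymer
with one fixed and one free end has the largest partition function of this class in the
convex order, and that another boundary condition gives the same law if and only if it
forces any two paths to meet. In the thermodynamic limit the GOE Tracy-Widom distribution
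is therefore a sharp stochastic lower bound for the rescaled logarithm of the partition
function. For the linear constraints $(1+a)\phi(0)=a\phi(t)$ the limit is of GOE type if
and only if $-1\le a\le0$. The proofs rest on an exact formula which extends the shift
invariance of Borodin, Gorin and Wheeler to a comparison inequality for arbitrary end points.
\end{abstract}

\maketitle

\section{Introduction}

A one-dimensional directed polymer is a path $\phi(\tau)$, $0\le\tau\le t$, with the energy
\begin{equation}
\label{ham}
H[\phi]=\int_0^t d\tau\,\Bigl\{\frac12\bigl[\partial_\tau\phi(\tau)\bigr]^2+V[\phi(\tau),\tau]\Bigr\},
\qquad
\overline{V(x,\tau)V(x',\tau')}=\delta(x-x')\delta(\tau-\tau'),
\end{equation}
where $V$ is a centered Gaussian field and the bar is the disorder average. The units are
such that the temperature and the disorder strength are equal to one. Let $Z(x,y)$ be the
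partition function of the paths with $\phi(0)=x$ and $\phi(t)=y$. Precisely, it is the
fundamental solution of the It\^o stochastic heat equation, so that
\begin{equation}
\label{norm}
Z(x,y)=g_t(y-x)\,z(x,y),\qquad g_t(r)=\frac{e^{-r^2/2t}}{\sqrt{2\pi t}},\qquad \overline{z(x,y)}=1 .
\end{equation}
The field $z$ is continuous and strictly positive and has finite moments. Its law is
invariant under all translations of the $(x,y)$ plane, under $(x,y)\to(y,x)$ and under
$(x,y)\to(-x,-y)$ \cite{BC,AKQ,AJRS}.

For the free boundary condition one end is fixed and the other is integrated out:
\begin{equation}
\label{free}
Z_0=\int_{-\infty}^{+\infty}dy\,Z(0,y),\qquad
-\ln Z_0=\frac{t}{24}+\lambda f,\qquad \lambda=\frac12\,t^{1/3}.
\end{equation}
Calabrese and Le Doussal \cite{CLD} found by the replica method that, as $t\to\infty$, the
law of $-f$ tends to the GOE Tracy-Widom distribution $F_1$. Dotsenko \cite{Dotsenko} gave a
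shorter replica derivation, which starts by splitting $Z_0$ into the contributions
$Z_{(-)}$ and $Z_{(+)}$ of the two half-lines. The convergence has since been proved
\cite{QS,Virag,Wu}.

Here we ask how far this result extends when the first end is released as well. A feature
of eq.~(\ref{free}) is that every displacement $\phi(t)-\phi(0)$ is counted with unit
weight. We keep this feature and nothing else. A deterministic positive measure $\mu$ on the
$(x,y)$ plane is called {\it admissible} if its image under $(x,y)\to y-x$ is the Lebesgue
measure, and we put
\begin{equation}
\label{Zmu}
Z_\mu=\int\mu(dx\,dy)\,Z(x,y),\qquad
W_\mu(f,t)=\Prob\Bigl(-\ln Z_\mu>\frac{t}{24}+\lambda f\Bigr).
\end{equation}
All these partition functions have mean one. The measure $\mu$ is called {\it crossing} if
\begin{equation}
\label{cross}
(x-x')(y-y')\le0
\end{equation}
for any two points $(x,y)$, $(x',y')$ of its support, that is, if any two allowed paths
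have to meet. The basic examples of admissible measures are the linear constraints
$(1+a)\phi(0)=a\phi(t)$:
\begin{equation}
\label{Za}
Z_a=\int_{-\infty}^{+\infty}dr\;Z\bigl(ar,(1+a)r\bigr).
\end{equation}
They are crossing for $-1\le a\le0$. The value $a=0$ gives eq.~(\ref{free}), and $a=-1/2$
gives the antiperiodic polymer.

For crossing end points, Borodin, Gorin and Wheeler \cite{BGW} discovered that one polymer
can be translated relative to the others without changing the joint law of the partition
functions. This shift invariance was extended by Dauvergne \cite{Dauvergne} and Galashin
\cite{Galashin}. It implies that $Z_\mu$ has the law of $Z_0$ when $\mu$ is admissible and
crossing, but it gives no comparison with $Z_0$ when condition (\ref{cross}) fails. It will
be shown that the equality then turns into an inequality, always in the same direction.

\medskip
\noindent{\bf Theorem 1.} {\it Let $t>0$ and let $\mu$ be admissible. For every convex
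function $\Phi$ on $(0,\infty)$,
\begin{equation}
\label{convex}
\overline{\Phi(Z_\mu)}\;\le\;\overline{\Phi(Z_0)} .
\end{equation}
The laws of $Z_\mu$ and $Z_0$ coincide if $\mu$ is crossing, and otherwise
$\overline{Z_\mu^2}<\overline{Z_0^2}$. Moreover, for every $f$,
\begin{equation}
\label{GOEbound}
\lim_{t\to\infty}\;\sup_{\mu\ {\rm admissible}}W_\mu(f,t)\;=\;F_1(-f).
\end{equation}}

Thus the free end has the largest replica moments and the largest mean free energy in the
whole class, and the GOE law is an asymptotic stochastic lower bound for
$(\ln Z_\mu+t/24)/\lambda$. A strict inequality at finite $t$ could still disappear on the
scale $t^{1/3}$. For the linear constraints we prove that it does not.

\medskip
\noindent{\bf Theorem 2.} {\it For $-1\le a\le0$ the law of $(\ln Z_a+t/24)/\lambda$ tends
to $F_1$. There are absolute constants $c,t_0>0$ such that, if $a$ is at a distance $d>0$
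from $[-1,0]$, then
\begin{equation}
\label{gap}
\overline{\ln Z_a}-\overline{\ln Z_0}\;\ge\;c\,\min(d,1)\;t^{1/3}\qquad(t\ge t_0).
\end{equation}
For such a fixed $a$, no choice of centering and of positive scale makes the law of
$\ln Z_a$ converge to $F_1$ along any sequence $t\to\infty$.}
\medskip

Both theorems come from an exact formula, eq.~(\ref{main}) below, for the change of the
joint law of any number of partition functions when the polymers are translated with
different velocities. It gives a Slepian-type inequality for arbitrary end points,
eq.~(\ref{slepian}), and a proof of shift invariance for this model which uses neither the
Yang-Baxter equation nor the RSK correspondence.

The interpolation is that of Slepian and Kahane \cite{Slepian,Kahane}. The idea of
integrating by parts in a smoothed potential, using the exchange symmetry of two paths once
they have met, and extracting a finite term from the meeting point is due to Gu and Quastel
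\cite{GQ}, who used it to prove the invariance of Brownian motion for the KPZ equation.
Relations between free energy covariances and coalescence have been obtained by Gaussian
integration by parts in \cite{RSZZ,GQX}. The two-point identity (\ref{Sshift}) below is of
that kind, and we claim no novelty for it. To our knowledge the comparison inequalities, the
necessity of condition (\ref{cross}), and the part of Theorem 2 with $d>0$ are new.

The formula for translations is derived in Section II. Theorem 1 is proved in Section III
and Theorem 2 in Section IV. Section V collects the main steps and the questions left open.

\section{Translating the end points}

Consider $k$ polymers whose end points depend on a parameter $s$ as
$x_i(s)=x_i(0)+sv_i$ and $y_i(s)=y_i(0)+sv_i$. Write
\begin{equation}
\label{theta}
{\bf Z}(s)=\bigl(Z(x_i(s),y_i(s))\bigr)_{i=1}^k,\qquad
\theta_{ij}=\frac12\bigl[\sgn(x_i-x_j)+\sgn(y_i-y_j)\bigr].
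\end{equation}
In this section we prove that for every $\Phi\in C^2([0,\infty)^k)$ with bounded second
derivatives
\begin{equation}
\label{main}
\overline{\Phi({\bf Z}(s_1))}-\overline{\Phi({\bf Z}(0))}
=-\int_0^{s_1}ds\sum_{i<j}(v_i-v_j)\,\theta_{ij}\;
\overline{\partial_i\partial_j\Phi({\bf Z})\;Z(x_i,y_j)\,Z(x_j,y_i)} ,
\end{equation}
where the integrand is evaluated at $s$. Note that the final points of the two partition
functions on the right are exchanged, and that $\theta_{ij}=0$ for a strictly crossing pair.

\subsection{Smoothed potential}

Let $\eta$ be a smooth even probability density with compact support, and put
$\eta_\epsilon(x)=\epsilon^{-1}\eta(x/\epsilon)$ and $R_\epsilon=\eta_\epsilon*\eta_\epsilon$.
For a continuous path define
\begin{equation}
\label{weight}
U_\epsilon[\phi]=\int_0^td\tau\int dx\;\eta_\epsilon(\phi(\tau)-x)\,V(x,\tau),\qquad
w_\epsilon[\phi]=\exp\Bigl\{-U_\epsilon[\phi]-\frac t2R_\epsilon(0)\Bigr\}.
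\end{equation}
The covariance of $U_\epsilon[\phi]$ and $U_\epsilon[\phi']$ is
$\int_0^tR_\epsilon(\phi-\phi')\,d\tau$. Let $\langle\cdots\rangle$ be the average over
independent Brownian bridges with prescribed end points. For a square integrable functional
$Y$ of $n$ bridges, where $n=1$ or $2$, put
\begin{equation}
\label{bracket}
[Y]_\epsilon=\bigl\langle Y\,w_\epsilon[\phi_1]\cdots w_\epsilon[\phi_n]\bigr\rangle .
\end{equation}
Gaussian averaging gives
\begin{equation}
\label{replica}
\overline{[Y]_\epsilon[Y]_{\epsilon'}}=\bigl\langle(Y\otimes Y)\,G_{\epsilon\epsilon'}\bigr\rangle ,
\end{equation}
where the right side involves $2n$ bridges. Here $\ln G_{\epsilon\epsilon'}$ is a sum over
the pairs of these bridges of terms $\int_0^t\rho(\phi-\phi')\,d\tau$, with $\rho$ equal to
$R_\epsilon$, $R_{\epsilon'}$ or $\eta_\epsilon*\eta_{\epsilon'}$. Each term is an average
over levels of the local time of the bridge $\phi-\phi'$. This local time is continuous in
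the level, and it has a Gaussian tail uniformly in the level and in the end points. By
Jensen's and H\"older's inequalities, $G_{\epsilon\epsilon'}$ is therefore bounded in every
$L^p$, $p<\infty$, uniformly in the end points, and it converges in $L^2$ as
$\epsilon,\epsilon'\to0$. We use three consequences.

(a) $\overline{[Y]_\epsilon^2}\le C\langle Y^2\rangle$, with $C$ depending only on $t$.

(b) $[Y]_\epsilon$ converges in mean square to a limit $[Y]$. For one bridge from $x$ to
$y$ we have $[1]=z(x,y)$, which is the standard Feynman-Kac approximation \cite{BC}. We write
$Z_\epsilon(x,y)=g_t(y-x)[1]_\epsilon$.

(c) If $Y_\epsilon\to Y$ {\it weakly} in $L^2$, then $[Y_\epsilon]_\epsilon\to[Y]$ in mean
square. Indeed, $(Y_\epsilon-Y)\otimes(Y_\epsilon-Y)$ tends weakly to zero while
$G_{\epsilon\epsilon}$ converges strongly, so eq.~(\ref{replica}) gives
$\overline{[Y_\epsilon-Y]_\epsilon^2}\to0$.

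At fixed $\epsilon$ the weight $w_\epsilon[\phi+sv]$ is differentiable in $s$ in every
$L^p$, $p<\infty$. Its derivative is $-vU_\epsilon'w_\epsilon$, where $U'_\epsilon$ is
defined by eq.~(\ref{weight}) with $\eta_\epsilon'$ in place of $\eta_\epsilon$. The
covariance of $U_\epsilon'[\phi]$ and $U_\epsilon[\phi']$ is
\begin{equation}
\label{Y}
Y_\epsilon(\phi,\phi')=\int_0^td\tau\;R_\epsilon'\bigl(\phi(\tau)-\phi'(\tau)\bigr),
\end{equation}
which is bounded and antisymmetric in $\phi,\phi'$. Gaussian integration by parts gives
\begin{equation}
\label{ibp}
\frac{d}{ds}\,\overline{\Phi({\bf Z}_\epsilon)}
=\sum_{i<j}(v_i-v_j)\,g_t(y_i-x_i)\,g_t(y_j-x_j)\;
\overline{\partial_i\partial_j\Phi({\bf Z}_\epsilon)\,[Y_\epsilon(\phi_i,\phi_j)]_\epsilon},
\end{equation}
where $\phi_i$ runs from $x_i(s)$ to $y_i(s)$. The terms with first derivatives of $\Phi$
are absent because $R_\epsilon'(0)=0$, and those with $\partial_i^2\Phi$ vanish by
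antisymmetry.

\subsection{First and last meeting of two paths}

Fix a pair with $x_i\ne x_j$ and $y_i\ne y_j$. The difference $\Delta=\phi_i-\phi_j$ is a
Brownian bridge with the transition density $p_\tau=g_{2\tau}$, independent of
$\phi_i+\phi_j$. Let $M$ be the event that $\Delta$ vanishes somewhere. On $M$ let $\sigma$
and $\sigma'$ be its first and last zeros, and outside $M$ put $\sigma=t$, $\sigma'=0$.

On $M$, given $\sigma$ and $\sigma'$, the piece of $\Delta$ between them is a bridge from
$0$ to $0$ independent of the two outer pieces. Hence the exchange of $\phi_i$ and $\phi_j$
on $[\sigma,\sigma']$ preserves the law of the pair. It also preserves
$U_\epsilon[\phi_i]+U_\epsilon[\phi_j]$, and it reverses the sign of
$\int_\sigma^{\sigma'}R'_\epsilon(\Delta)\,d\tau$. This part of eq.~(\ref{Y}) therefore
drops out exactly:
\begin{equation}
\label{cancel}
[Y_\epsilon]_\epsilon=\bigl[\,{\bf 1}_MY_\epsilon^{-}+Y_\epsilon^{+}\bigr]_\epsilon,\qquad
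Y_\epsilon^-=\int_0^\sigma R_\epsilon'(\Delta)\,d\tau,\qquad
Y_\epsilon^+=\int_{\sigma'}^tR_\epsilon'(\Delta)\,d\tau .
\end{equation}

To find the limit of $Y_\epsilon^-$, consider a bridge of any duration $T$ from $\xi>0$ to
any $\xi'$. Its mean occupation density at a level $b>0$ before the first zero is
\begin{equation}
\label{green}
\gamma(b)=\int_0^Td\tau\,\frac{[p_\tau(\xi-b)-p_\tau(\xi+b)]\,p_{T-\tau}(b-\xi')}{p_T(\xi-\xi')}
=\frac{1}{2p_T(\xi-\xi')}\int_{|\xi-b|+|b-\xi'|}^{\xi+b+|b-\xi'|}dr\;p_T(r).
\end{equation}
We have used $\int_0^Tp_\tau(u)p_{T-\tau}(u')\,d\tau=\frac12\int_{|u|+|u'|}^\infty p_T(r)\,dr$,
which is checked by a Laplace transform in $T$. The last interval of integration in
eq.~(\ref{green}) has length $2\min(\xi,b)$ and lies to the right of $|\xi-\xi'|$. Thus
\begin{equation}
\label{green2}
0\le\gamma(b)\le b,\qquad
\lim_{b\to0}\frac{\gamma(b)}b=\frac{p_T(\xi+|\xi'|)}{p_T(\xi-\xi')}=\langle{\bf 1}_M\rangle ,
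\end{equation}
the last equality being the reflection principle. Now
$\int_0^\infty bR_\epsilon'(b)\,db=-1/2$, while $C_0=\int_0^\infty b|R_\epsilon'(b)|\,db$
does not depend on $\epsilon$. Including $\xi<0$ by symmetry, we obtain
\begin{equation}
\label{mean}
\Bigl\langle\int_0^\sigma|R_\epsilon'(\Delta)|\,d\tau\Bigr\rangle\le C_0,\qquad
\lim_{\epsilon\to0}\langle Y_\epsilon^-\rangle=-\frac12\sgn(\xi)\,\langle{\bf 1}_M\rangle .
\end{equation}
The first bound holds for all $\xi$, $\xi'$ and $T$. Applying it twice, with the Markov
property at the earlier of the two times, gives $\langle(Y_\epsilon^-)^2\rangle\le2C_0^2$.

Next, condition $\Delta$ on its values at times $0=\tau_0<\dots<\tau_m=t$. These values are
almost surely nonzero, and the pieces between them are independent bridges. The functional
$Y_\epsilon^-$ is the sum over $l$ of the same functional of the $l$-th piece, multiplied by
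the indicator that the earlier pieces have no zero. When this indicator is one, the $l$-th
piece starts with the sign of $x_i-x_j$. By eq.~(\ref{mean}), the conditional mean of
$Y_\epsilon^-$ is bounded by $mC_0$ and converges to that of
$-\frac12\sgn(x_i-x_j){\bf 1}_M$. Bounded functions of finitely many values of $\Delta$ are
dense among the square integrable functionals of $\Delta$. Together with the $L^2$ bound,
this shows that
\begin{equation}
\label{weak}
Y_\epsilon^-\to-\frac12\sgn(x_i-x_j)\,{\bf 1}_M,\qquad
Y_\epsilon^+\to-\frac12\sgn(y_i-y_j)\,{\bf 1}_M
\end{equation}
weakly in $L^2$, the second limit following by time reversal. By eq.~(\ref{cancel}) and
property (c), $[Y_\epsilon]_\epsilon\to-\theta_{ij}[{\bf 1}_M]$ in mean square.

It remains to compute $[{\bf 1}_M]$ when $\theta_{ij}\ne0$. As in the Karlin-McGregor
formula \cite{KM}, exchange the two paths after $\sigma$. This preserves the product of the
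weights. It maps the unnormalized Wiener measure of the pairs which meet onto that of all
pairs with exchanged final points. Letting $\epsilon\to0$ we get
\begin{equation}
\label{swap}
g_t(y_i-x_i)\,g_t(y_j-x_j)\,[{\bf 1}_M]=Z(x_i,y_j)\,Z(x_j,y_i).
\end{equation}

Now integrate eq.~(\ref{ibp}) over $s$. A pair with $v_i=v_j$ does not contribute, and for
any other pair we have $x_i\ne x_j$ and $y_i\ne y_j$ except at two values of $s$ at most.
The factor $\partial_i\partial_j\Phi({\bf Z}_\epsilon)$ is bounded and converges in
probability. By eq.~(\ref{cancel}) and property (a), the integrand is bounded uniformly in
$s$ and $\epsilon$. The left side converges because $\Phi$ grows at most quadratically.
Dominated convergence proves eq.~(\ref{main}).

For later use, note that $[{\bf 1}_M]\le[1]$. Hence for $x<x'$ and $y<y'$
\begin{equation}
\label{Q}
Q=\frac{Z(x,y')\,Z(x',y)}{Z(x,y)\,Z(x',y')}\le1 .
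\end{equation}
This cross ratio is the probability that the two polymers meet in the given potential. Since
$-\ln Q$ is a nonnegative additive function of the rectangle $[x,x']\times[y,y']$, the value
of $Q$ can only decrease when the rectangle is enlarged.

\section{Comparison with the free boundary condition}

Take arbitrary points $(x_i,y_i)$, $i=1,\dots,k$, and put $r_i=y_i-x_i$. We apply
eq.~(\ref{main}) to the end points $(sx_i,\,sx_i+r_i)$, $0\le s\le1$, so that $v_i=x_i$ and
all polymers start from the origin at $s=0$. For a pair with $x_i\ne x_j$ and almost every
$s$,
\begin{equation}
\label{sign}
(v_i-v_j)\,\theta_{ij}=|x_i-x_j|\;
{\bf 1}\bigl\{(x_i-x_j)(y_i-y_j)>(1-s)(x_i-x_j)^2\bigr\}\;\ge\;0 .
\end{equation}
The factors $g_t(r_i)$ do not depend on $s$. Consequently, if $\Phi$ is as in
eq.~(\ref{main}) and $\partial_i\partial_j\Phi\ge0$ for $i\ne j$, then
\begin{equation}
\label{super}
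\overline{\Phi\bigl(z(x_1,y_1),\dots,z(x_k,y_k)\bigr)}\;\le\;
\overline{\Phi\bigl(z(0,r_1),\dots,z(0,r_k)\bigr)} .
\end{equation}
If every pair satisfies condition (\ref{cross}), the indicators in eq.~(\ref{sign}) vanish.
The two vectors then have the same law, which is the shift invariance of \cite{BGW}. In
general, taking for $\Phi$ a product of nonnegative decreasing functions which approximate
indicators, we find
\begin{equation}
\label{slepian}
\Prob\bigl(Z(x_i,y_i)\le c_i\ \mbox{for all }i\bigr)\;\le\;
\Prob\bigl(Z(0,y_i-x_i)\le c_i\ \mbox{for all }i\bigr)
\end{equation}
for any thresholds $c_i$. Since the rescaled field $\ln Z(x,y)$ converges to the Airy sheet
\cite{Wu}, the same inequality holds for the Airy sheet.

Let $\mu$ be admissible. Then $\nu(dx\,dy)=g_t(y-x)\mu(dx\,dy)$ is a probability measure, and
\begin{equation}
\label{nu}
Z_\mu=\int\nu(dx\,dy)\,z(x,y),\qquad Z_0=\int\nu(dx\,dy)\,z(0,y-x).
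\end{equation}
Draw the points $(x_i,y_i)$ from $\nu$, independently of each other and of $V$. The averages
$k^{-1}\sum_iz(x_i,y_i)$ and $k^{-1}\sum_iz(0,r_i)$ differ from $Z_\mu$ and $Z_0$ by
$O(k^{-1/2})$ in $L^2$. A smooth convex function of an average has nonnegative mixed
derivatives. Hence eq.~(\ref{super}) gives eq.~(\ref{convex}) for smooth convex $\Phi$ with
a bounded second derivative, and by approximation for $\Phi(Z)=\max(Z-b,0)$ with any $b$.
As the two means are equal, this implies eq.~(\ref{convex}) for every convex $\Phi$.

If $\mu$ is crossing, the two averages have the same law for each $k$, and so do $Z_\mu$
and $Z_0$. Otherwise the open set of pairs with $(x-x')(y-y')>0$ has positive
$\nu\otimes\nu$ measure. For such a pair the indicator in eq.~(\ref{sign}) is equal to one
near $s=1$, and eq.~(\ref{main}) with $\Phi=Z_1Z_2$ gives
\begin{equation}
\label{strict}
\overline{z(x,y)\,z(x',y')}\;<\;\overline{z(0,y-x)\,z(0,y'-x')} .
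\end{equation}
For all other pairs the two sides are equal. Integration over $\nu\otimes\nu$ gives
$\overline{Z_\mu^2}<\overline{Z_0^2}$.

Finally, apply eq.~(\ref{convex}) to the generating function of \cite{Dotsenko},
$\Phi(Z)=\exp\{-e^{t/24+\lambda(f-\delta)}Z\}$ with $\delta>0$. On the event which defines
$W_\mu(f,t)$ we have $\Phi(Z_\mu)\ge\exp\{-e^{-\lambda\delta}\}$. Therefore
\begin{equation}
\label{laplace}
W_\mu(f,t)\;\le\;\exp\{e^{-\lambda\delta}\}\;
\overline{\exp\bigl\{-e^{t/24+\lambda(f-\delta)}Z_0\bigr\}} .
\end{equation}
The right side does not depend on $\mu$, and it tends to $F_1(-f+\delta)$ by the limit
theorem quoted after eq.~(\ref{free}). Letting $\delta\to0$ gives the upper bound in
eq.~(\ref{GOEbound}), and the free boundary condition attains it. Theorem 1 is proved.

\section{Linear constraints in the thermodynamic limit}

The first assertion of Theorem 2 follows from Theorem 1. By the symmetry $(x,y)\to(y,x)$,
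the laws of $Z_a$ and $Z_{-1-a}$ coincide, so it remains to treat $a>0$.

\subsection{Rescaling and known estimates}

For $t\ge1$ introduce the stationary field
\begin{equation}
\label{h}
h(x,y)=t^{-1/3}\bigl[\ln z(t^{2/3}x,t^{2/3}y)+t/24\bigr].
\end{equation}
Below $\epsilon$ denotes a small rescaled distance, and $C,c$ are positive constants
independent of $t$. Besides the GOE limit for $Z_0$ we use the following published results.

(i) For $t\ge1$, $0<\epsilon\le1$ and $s\ge0$,
\begin{equation}
\label{tails}
\Prob\bigl(|h(0,0)|>s\bigr)+\Prob\bigl(|h(0,\epsilon)-h(0,0)|>s\sqrt\epsilon\bigr)\le Ce^{-cs^{3/2}}
\end{equation}
(Theorem 1.3 and Propositions 2.11, 2.12 of \cite{CGH}). By symmetry the same holds for
increments in $x$.

(ii) As $t\to\infty$, the finite-dimensional laws of $h(0,y)$ tend to those of
$2^{-1/3}{\cal A}_2(2^{-1/3}y)$ \cite{QS,Virag}. Here ${\cal A}_2$ is the Airy process, whose
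marginal is the GUE Tracy-Widom law $F_2$. As $\epsilon\to0$, the law of
$[{\cal A}_2(\epsilon)-{\cal A}_2(0)]/\sqrt{2\epsilon}$ tends to the standard Gaussian
\cite{Hagg}.

(iii) For $\beta=1,2$ and $s\to\infty$, $\ln[1-F_\beta(s)]=-\frac23\beta s^{3/2}+O(\ln s)$
\cite{BBD}.

Put $A(\zeta)=h(a\zeta,(1+a)\zeta)$ and $X_a=t^{-1/3}(\ln Z_a+t/24)$. Then
\begin{equation}
\label{X}
\exp\{t^{1/3}X_a\}=\frac{t^{1/6}}{\sqrt{2\pi}}\int d\zeta\,
\exp\bigl\{t^{1/3}[A(\zeta)-\zeta^2/2]\bigr\}.
\end{equation}
The process $A$ is stationary, and its increments obey a bound of the form (\ref{tails}).
Dyadic chaining, followed by a sum over unit intervals, gives
\begin{equation}
\label{chain}
\Prob\Bigl(\max_{0\le\zeta\le\epsilon}|A(\zeta)-A(0)|>s\sqrt\epsilon\Bigr)+\Prob(K>s)\le Ce^{-cs^{3/2}},
\qquad K=\sup_\zeta\bigl[|A(\zeta)|-\zeta^2/4\bigr],
\end{equation}
with constants uniform for $a$ in bounded sets. By eq.~(\ref{X}), $|X_a|\le K+1$. In
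particular, $X_a$ is uniformly integrable in $t$.

\subsection{Polymers with close starting points}

Let $Q(\epsilon,L)$ be the cross ratio (\ref{Q}) of the rectangle
$[0,\epsilon t^{2/3}]\times[0,Lt^{2/3}]$. We show that for every $L_0>0$
\begin{equation}
\label{meet}
\lim_{\epsilon\to0}\;\limsup_{t\to\infty}\;\overline{1-Q(\epsilon,L_0)}=0 .
\end{equation}
This concerns $\ln Q$ on the scale one, which the scaling limit of $h$ does not resolve
directly. We obtain it from eq.~(\ref{main}).

Define $S(x,y)=\overline{[h(x,y)-h(0,0)]^2}$ and $S(y)=S(0,y)=S(y,0)$. In eq.~(\ref{main})
take $k=2$, $v_1=0$, $v_2=1$ and $\Phi=\psi_n(\ln Z_1)\psi_n(\ln Z_2)$, where $\psi_n$ is
smooth and compactly supported, $|\psi_n'|\le1$, and $\psi_n(u)=u$ for $|u|\le n$. Let
$n\to\infty$, using $Q\le1$. We find that the covariance of $\ln Z_1$ and $\ln Z_2$ is
constant while the pair is crossing, and has the derivative $-\overline Q$ when the second
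polymer is on the right at both ends. The one-point laws do not change. Hence for
$0<\epsilon<L$
\begin{equation}
\label{Sshift}
S(\epsilon,-L)=S(L+\epsilon),\qquad
S(\epsilon,L)=S(L-\epsilon)+2\int_0^\epsilon dx\;\overline{Q(x,L-\epsilon+x)} .
\end{equation}
On the other hand, consider
\begin{equation}
\label{D}
D=-t^{-1/3}\ln Q(\epsilon,L)=h(0,0)-h(\epsilon,0)+h(\epsilon,L)-h(0,L)+\epsilon L\;\ge\;0 .
\end{equation}
Expanding the square gives $\Var D=2S(\epsilon)+2S(L)-S(\epsilon,L)-S(\epsilon,-L)$.
Together with eq.~(\ref{Sshift}) this yields
\begin{equation}
\label{balance}
2\int_0^\epsilon dx\;\overline{1-Q(x,L-\epsilon+x)}
=2[\epsilon-S(\epsilon)]+\Var D+\bigl[S(L+\epsilon)+S(L-\epsilon)-2S(L)\bigr].
\end{equation}

Let $\epsilon\le1$ and integrate this identity over $L\in[L_0+1,L_0+2]$. Keeping only
$x\ge\epsilon/2$ and using the monotonicity of $Q$, we see that the left side is at least
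$\epsilon\,\overline{1-Q(\epsilon/2,L_0)}$.

On the right side, $\overline D=\epsilon L$, and $\overline{D^4}\le C\epsilon^2$ by (i). As
$D\ge0$, H\"older's inequality gives
\begin{equation}
\label{holder}
\Var D\le\bigl(\overline D\bigr)^{2/3}\bigl(\overline{D^4}\bigr)^{1/3}\le C\epsilon^{4/3}.
\end{equation}
The integral of the last bracket in eq.~(\ref{balance}) is the difference of the values of
$\int_0^\epsilon[S(L+x)-S(L-x)]\,dx$ at the two ends of the interval. It is
$O(\epsilon^{3/2})$, because (i) and the Cauchy-Schwarz inequality give
$|S(y)-S(y')|\le C|y-y'|^{1/2}$. Thus
\begin{equation}
\label{meet2}
\overline{1-Q(\epsilon/2,L_0)}\le2\bigl[1-S(\epsilon)/\epsilon\bigr]+C\epsilon^{1/3},
\end{equation}
with $C$ depending only on $L_0$. By (ii) and Fatou's lemma,
$\liminf_{\epsilon\to0}\liminf_{t\to\infty}S(\epsilon)/\epsilon\ge1$. This proves
eq.~(\ref{meet}).

\subsection{The mean free energy}

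For real $\omega$ let $\pi_\omega$ be the probability measure with a density proportional to
$\exp\{t^{1/3}[A(\zeta)-(\zeta-\omega)^2/2]\}$. For $\zeta<\zeta'$ let $Q_{\zeta\zeta'}$ be
the cross ratio (\ref{Q}) of the two polymers of eq.~(\ref{Za}) with the displacements
$t^{2/3}\zeta$ and $t^{2/3}\zeta'$. Define
\begin{equation}
\label{J}
J_a(\omega)=t^{1/3}\iint_{\zeta<\zeta'}(\zeta'-\zeta)\,Q_{\zeta\zeta'}\;
\pi_\omega(d\zeta)\,\pi_\omega(d\zeta')\;\ge\;0 .
\end{equation}
By the translation invariance of $h$, the mean $\overline{J_a(\omega)}$ does not depend on
$\omega$.

Draw $r_1,\dots,r_k$ independently from $g_t$, and put $z_i=z(ar_i,(1+a)r_i)$ and
$\hat z=k^{-1}\sum_iz_i$. Apply eq.~(\ref{main}) with $a$ as the parameter, $v_i=r_i$ and
$\Phi=\ln(\delta+\hat z)$, $\delta>0$. For $a>0$ we have $\theta_{ij}=\sgn(r_i-r_j)$. After
averaging over the $r_i$, the derivative of $\overline\Phi$ is the mean of the nonnegative
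quantity
\begin{equation}
\label{sample}
\frac{k-1}{2k}\;\frac{|r_1-r_2|\,z_1z_2\,Q}{(\delta+\hat z)^2},
\end{equation}
where $Q$ is the cross ratio of the first two polymers. Integrate over the parameter, and let
$k\to\infty$ and then $\delta\to0$. Since $\hat z\to Z_a$ almost surely and in $L^2$,
Fatou's lemma gives
\begin{equation}
\label{deriv}
\overline{X_a}-\overline{X_0}\;\ge\;\int_0^ada'\;\overline{J_{a'}(0)} .
\end{equation}

We bound the integrand from below by averaging over $\omega$. From the definition of $K$,
\begin{equation}
\label{loc}
\pi_0(|\zeta|>B)\le\sqrt3\,\exp\bigl\{t^{1/3}(2K-B^2/4)\bigr\}.
\end{equation}
By eq.~(\ref{chain}) we can fix $B$ such that, for all $t\ge1$ and $0\le a\le1$, the left
side exceeds $1/8$ with probability at most $1/8$. By stationarity, with probability at least
$3/4$,
\begin{equation}
\label{event}
\pi_B([0,2B])\ge\frac78\qquad\mbox{and}\qquad\pi_{-B}([-2B,0])\ge\frac78 .
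\end{equation}
The cross ratio $Q_{-2B,2B}$ has the law of $Q(4aB,4(1+a)B)$, which is at least
$Q(4a_0B,8B)$ when $a\le a_0\le1$. By eq.~(\ref{meet}) there are $a_0\in(0,1]$ and $t_0$
such that $Q_{-2B,2B}\ge1/2$ with probability at least $3/4$, for all $0<a\le a_0$ and
$t\ge t_0$. With probability at least $1/2$ both this event and (\ref{event}) occur. We work
on their intersection.

Split the window $[-2B,2B]$ into its negative and positive sectors, as is done for the whole
line in \cite{Dotsenko}. The relative weight of the positive sector,
$P(\omega)=\pi_\omega([0,2B])/\pi_\omega([-2B,2B])$, satisfies
\begin{equation}
\label{Pprime}
\pi_\omega([-2B,2B])^2\;P'(\omega)=
t^{1/3}\int_{-2B}^0\pi_\omega(d\zeta)\int_0^{2B}\pi_\omega(d\zeta')\;(\zeta'-\zeta).
\end{equation}
The measures $\pi_\omega$ increase stochastically with $\omega$, so eq.~(\ref{event}) gives
$\pi_\omega([-2B,2B])\ge3/4$ for $|\omega|\le B$. It also gives $P(B)-P(-B)\ge3/4$. Inside
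the window, $Q_{\zeta\zeta'}\ge Q_{-2B,2B}\ge1/2$. Comparing eqs.~(\ref{J}) and
(\ref{Pprime}) we find
\begin{equation}
\label{Jint}
\int_{-B}^Bd\omega\;J_a(\omega)\;\ge\;\frac12\Bigl(\frac34\Bigr)^2\bigl[P(B)-P(-B)\bigr]\;>\;\frac15 .
\end{equation}
Taking the mean gives $\overline{J_a(0)}\ge1/(20B)$ for $0<a\le a_0$ and $t\ge t_0$. By
eq.~(\ref{deriv}), for every $a>0$ and $t\ge t_0$,
\begin{equation}
\label{gap2}
\overline{X_a}-\overline{X_0}\;\ge\;\frac{\min(a,a_0)}{20B},
\end{equation}
which proves eq.~(\ref{gap}).

\subsection{Other centerings and scales}

Fix $a>0$, let $X$ be the limit in law of $X_a$ along some sequence $t\to\infty$, and let
$\chi$ have the law $F_1$. Recall that $2X_0\to\chi$ in law. By eq.~(\ref{gap2}) and uniform
integrability, the mean of $2X$ is strictly larger than that of $\chi$. We now show that the
two right tails nevertheless agree up to powers of $s$.

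By eq.~(\ref{GOEbound}), $\Prob(2X>s)\ge1-F_1(s)$. For the opposite bound, eq.~(\ref{X})
gives
\begin{equation}
\label{sup}
X_a\le\sup_\zeta\bigl[A(\zeta)-\zeta^2/4\bigr]+t^{-1/3}\ln\sqrt2 .
\end{equation}
Let $s$ be large. For large $t$, the event $X_a>s$ requires this supremum to exceed $s-1/s$.
By eqs.~(\ref{tails}) and (\ref{chain}), the probability that this happens in the region
$|\zeta|>s$ is at most $Ce^{-cs^3}$. Cover $[-s,s]$ by $O(s^7)$ intervals of length $s^{-6}$.
By eq.~(\ref{chain}), on each of them $A$ differs from its value at the left end by more than
$1/s$ with probability at most $Ce^{-cs^3}$. Applying (ii) at the left ends, we get
\begin{equation}
\label{upper}
\Prob(X>s)\le Cs^7\Bigl[1-F_2\bigl(2^{1/3}(s-2/s)\bigr)+e^{-cs^3}\Bigr].
\end{equation}
By (iii), the two bounds combine to
\begin{equation}
\label{tail}
\ln\Prob(2X>s)=-\frac23s^{3/2}+O(\ln s).
\end{equation}

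Suppose that some centering and positive scale made $\ln Z_a$ converge to $\chi$ along a
sequence. By tightness we may assume that $X_a\to X$ along it, and $X$ is nondegenerate by
eq.~(\ref{tail}). By the convergence of types theorem, $2X$ has the law of $m+b\chi$ for some
$m$ and some $b>0$. Comparing eq.~(\ref{tail}) with (iii) at the orders $s^{3/2}$ and
$s^{1/2}$ gives $b=1$ and $m=0$. This contradicts the strict inequality between the means,
and Theorem 2 is proved.

\section{Conclusions}

Among the boundary conditions which give unit weight to every displacement, the free end is
extremal at every length, and the GOE Tracy-Widom law bounds the whole class in the
thermodynamic limit. At finite length the law of the free end is reproduced exactly when any
two allowed paths have to meet. For the linear constraints the same condition decides whether
the limit is of GOE type, and the coefficient of $t^{1/3}$ in the mean free energy departs
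at least linearly from its GOE value at both ends of the interval $-1\le a\le0$.

The derivation has three main steps. The exchange of two paths between their first and last
meetings removes the singular part of the Gaussian interpolation, eq.~(\ref{cancel}). The two
remaining terms carry the signs of $x_i-x_j$ and $y_i-y_j$, eq.~(\ref{weak}), so they cancel
for crossing end points and add up otherwise. Finally, the average over the tilt $\omega$
bounds the derivative of the mean free energy by the transfer of weight from the negative to
the positive sector, eq.~(\ref{Jint}).

We have not proved that an arbitrary non-crossing constraint on the scale $t^{2/3}$ changes
the limiting law, since the tilt invariance used in Section IV is special to straight lines.
It would also be interesting to compute the limiting distribution of $\ln Z_a$ for $a>0$.

\end{document}
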